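\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kb}{\kappa_{\mathrm{BNP}}}
\newcommand{\ko}{\kappa_{\mathrm{opt}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Sharp Conditioning Bounds for Batch Normalization Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization preconditioning (BNP) centers and scales the $n$ inputs of a neuron through a change of parameters. Lange, Helfrich and Ye proved that the resulting squared condition number is within a factor $n+1$ of the best one obtainable by rescaling, provided the activation matrix has full column rank. This hypothesis fails unless the mini-batch is larger than the layer width. In this paper, we determine the worst case of BNP for activations of every rank $r$. The best possible factor is $\max\{n-r+1,\;n-2\sqrt n+2\}+O(n^{-1/2})$. For $n\ge36$ we find it exactly, both when $r\le2\sqrt n-2$ and when $r=n$. The latter case gives the best constant in van der Sluis's 1969 theorem on column equilibration. We also express the largest condition number that BNP can produce as an explicit function of $n$, $r$ and the optimal condition number, up to a factor $1+O(1/r)$. With curvature-weighted statistics, the same bounds hold for the Hessian of the neuron itself. For $r\ge2$, no normalization computed from means and variances has a smaller worst-case factor.
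\end{abstract}

\noindent\textbf{Keywords:} Batch normalization, Preconditioning, Condition number, Diagonal scaling, van der Sluis's theorem

\section{Introduction}

Batch normalization \citep{ioffe} standardizes the hidden variables of a neural network over each mini-batch. \citet{lange} showed that this standardization can be carried out on the parameters instead, and called the resulting method batch normalization preconditioning (BNP). Their main conditioning theorem says that centering does not increase the condition number of the activation matrix, and that variance scaling then comes within a factor $\sqrt{n+1}$ of the best diagonal scaling, where $n$ is the number of inputs of the neuron.

That theorem leaves two issues open. First, it assumes full column rank and therefore needs a mini-batch of size $N>n$, whereas the fully connected experiments in the same paper have $n\ge100$ and $N\le60$. Second, its constant comes from a general bound of \citet{sluis}, which the authors regard as pessimistic. To our knowledge, the best constant in that bound has not been determined.

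In this paper, we address both issues. We work with Gram matrices, so the earlier factor reads $n+1$, and we write $r\le\min\{N-1,n\}$ for the rank of the centered activations. Our contributions are as follows.

\begin{itemize}
\item For every $r\geq 2$, we determine the largest condition number that BNP can produce when the best shift and scaling achieve condition number $K$. The upper and lower bounds are the same explicit formula, evaluated at $(n+5,r+5)$ and at $(n,r)$.
\item We show that the best factor is $\max\{n-r+1,\,n-2\sqrt n+2\}+O(n^{-1/2})$, uniformly in $r$. For $n\ge36$ and $r\le2\sqrt n-2$ it is exactly $n-r+1$.
\item Under the full-rank hypothesis of \citet{lange}, we compute the best factor exactly for all $n\ge36$. It is also the best constant in van der Sluis's theorem.
\item The bounds apply to any positive semidefinite Hessian of a neuron, singular or not. For $r\ge2$, the factor cannot be lowered by any other rule that uses only means and variances.
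\end{itemize}

Norms are Euclidean, and $e$ is a vector of ones. For any nonzero matrix, $\kappa$ is the ratio of the largest singular value to the smallest nonzero one. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. A probability vector has nonnegative entries that sum to one.

Section~\ref{sec:bnp} recalls BNP and reviews related results. Section~\ref{sec:class} sets up the comparison, Sections~\ref{sec:worst} and~\ref{sec:const} state the main theorems, and Section~\ref{sec:other} discusses other normalizations. All proofs are in Appendix~A.

\section{Batch Normalization Preconditioning and Related Work}\label{sec:bnp}

Fix one neuron with $n$ inputs. Let the rows of $H\in\R^{N\times n}$ hold these inputs over a mini-batch, and put $\widehat H=[e,\,H]$. The Hessian of the mean loss in the bias and weights of the neuron has the form $\widehat H^TS\widehat H$, where $S$ holds second derivatives of the loss in the pre-activation \citep[Propositions 2 and 9]{lange}. BNP changes parameters by the matrix $UD$, where
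\[
U=\begin{bmatrix}1&-\mu^T\\0&I\end{bmatrix},\qquad D=\diag(1,1/\sigma_1,\dots,1/\sigma_n),
\]
and $\mu_j,\sigma_j^2$ are the mean and variance of column $j$ of $H$. This replaces $\widehat H$ by $\widehat G=\widehat HUD$. For $\widehat H$ of full column rank, Theorem~4 of \citet{lange} states that
\begin{equation}\label{eq:old}
\kappa(\widehat HU)\le\kappa(\widehat H),\qquad
\kappa(\widehat G)^2\le(n+1)\min_{D_0\text{ diagonal}}\kappa(\widehat HUD_0)^2 .
\end{equation}

The second inequality rests on the theorem of \citet{sluis}: if some scaling of $n$ columns gives squared condition number $K$, then normalizing them gives at most $nK$. The same factor holds for the columns of a wide matrix; see the statement in \citet{ye}. \citet{forsythe} had shown that normalization is optimal when the Gram matrix has Property~A, and \citet{demmel} treats block scalings. The closest work to ours is \citet{jambulapati}. In the full-rank case they add the dimension-free bound $K^2$ and give a two-block example with $K$ of order $\sqrt n$ that attains its order. One of our lower bounds extends their example. Thus the best general bound we know of is $\min\{nK,K^2\}$ for full rank, and $nK$ otherwise. Algorithms for computing optimal scalings are studied in \citet{jambulapati}, \citet{qu} and \citet{ghadimi}.

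Preconditioning with curvature-weighted means and variances is due to \citet{ollivier}, who calls it the quasi-diagonal reduction and motivates it by affine invariance. We claim no novelty for that preconditioner, only for its guarantees. The nonzero eigenvalues of a singular Hessian are known to govern the local rate of gradient descent under suitable regularity \citep[Theorem~1]{lange}; see \citet{kassing} for a version under a local Polyak--{\L}ojasiewicz inequality. This is why $\kappa$, as defined above, remains the relevant quantity when $r<n$.

\section{Sharp Conditioning Bounds}

In this section we compare BNP with the best preconditioner that shifts and scales each input separately.

\subsection{Shift-and-Scale Preconditioners}\label{sec:class}

Let $A$ be a positive semidefinite matrix indexed by $0,\dots,n$, with $A_{00}>0$. Define
\[
\mu_j=A_{0j}/A_{00},\qquad \Sigma_{ij}=A_{ij}/A_{00}-\mu_i\mu_j,\qquad \sigma_j^2=\Sigma_{jj}\qquad(1\le i,j\le n).
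\]
An input with $\sigma_j=0$ vanishes after centering and can be discarded, so we assume $\sigma_j>0$ for all $j$. Let $r$ be the rank of $\Sigma$. For $\nu\in\R^n$ and $d_0,\dots,d_n>0$, put
\[
P(\nu,d)=\begin{bmatrix}1&-\nu^T\\0&I\end{bmatrix}\diag(d_0,\dots,d_n),
\]
and let $P_A$ be the choice $\nu=\mu$, $d=(1,1/\sigma_1,\dots,1/\sigma_n)$. We compare
\[
\kb(A)=\kappa(P_A^TAP_A)\qquad\text{with}\qquad
\ko(A)=\inf_{\nu,d}\kappa\big(P(\nu,d)^TAP(\nu,d)\big).
\]

Two choices of $A$ are of interest. If $A=\widehat H^T\widehat H/N$, then $P_A=UD$ and $\kb(A)=\kappa(\widehat G)^2$. If $A=\widehat H^TS\widehat H$ is a positive semidefinite Hessian, then $\mu$ and $\sigma$ are $S$-weighted statistics and $P_A$ gives Ollivier's preconditioner. In the second case our bounds concern the Hessian directly. The factor $\kappa(S)$, which is needed to pass from \eqref{eq:old} to the Hessian, does not appear.

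Factor $\Sigma=V^TV$ with $V=[v_1,\dots,v_n]\in\R^{r\times n}$, and set
\[
Q=\sum_{j=1}^n\frac{v_jv_j^T}{\|v_j\|^2}.
\]
The eigenvalues of $Q$ are the nonzero eigenvalues of the correlation matrix of the inputs. Both condition numbers depend only on the directions of the $v_j$.

\begin{proposition}\label{prop:reduce}
For every $\nu$ and $d$ we have $\kappa(P(\nu,d)^TAP(\nu,d))\ge\kappa(\sum_{j\ge1}d_j^2v_jv_j^T)$, with equality for $\nu=\mu$ and a suitable $d_0$. Moreover,
\[
\ko(A)=\inf_{d>0}\kappa\Big(\sum_{j=1}^nd_j^2v_jv_j^T\Big),\qquad
\kb(A)=\frac{\lmax(Q)}{\min\{1,\lmin(Q)\}} .
\]
Every family of nonzero vectors $v_1,\dots,v_n$ spanning $\R^r$ arises from some $A=\widehat H^T\widehat H/N$, for any $N\ge r+1$.
\end{proposition}

Hence the mean is an optimal shift at every rank, and $\ko(\widehat H^T\widehat H/N)=\inf_{D_0}\kappa(\widehat HUD_0)^2$. This is the general form of the first inequality in \eqref{eq:old}. The freedom in $d_0$ is needed when $r<n$. For $N=n=2$ and $H=\alpha I$ with $\alpha^2\ge2$, we have $\kappa(\widehat H)^2=1+2/\alpha^2$ but $\kappa(\widehat HU)^2=\alpha^2/2$.

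\subsection{The Worst Case for a Given Optimal Condition Number}\label{sec:worst}

Normalization can be harmful at both ends of the spectrum. A group of $m$ strongly correlated inputs produces a large eigenvalue, and a group of $k$ nearly dependent inputs produces a small one. Each of the $n-r$ redundant inputs can add one more to the large eigenvalue. This suggests the function
\[
\Psi(k,m)=\Big(n-r+\frac{Km}{K+m-1}\Big)\Big(K-\frac{K-1}{k}\Big),\qquad k,m\ge1,
\]
which is nondecreasing in $k$ and $m$ when $K\ge1$. Our first theorem shows that $k$ and $m$ must share the rank, up to a bounded overlap
\[
s(k)=\begin{cases}k,&1\le k\le2+\sqrt2,\\[3pt] \dfrac{k(k-1)}{k^2-3k+1},&k\ge2+\sqrt2.\end{cases}
\]
The function $s$ is continuous, satisfies $s(k)\le\min\{k,2+\sqrt2\}$, and tends to $1$ as $k\to\infty$. For $r\ge2$, let $\Psi^*(n,r,K)$ be the maximum of $\Psi(k,r-k)$ over $k=1,\dots,r-1$.

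\begin{theorem}\label{thm:worst}
Let $1\le r\le n$ and $K\ge\ko(A)$. There are real numbers $k,m\ge1$ such that
\[
m\le r,\qquad k+m\le r+s(k),\qquad \kb(A)\le\Psi(k,m).
\]
For $r\ge2$ and $K\ge1$, the supremum over all $A$ with the given $n$ and $r$ satisfies
\[
\Psi^*(n,r,K)\ \le\ \sup\{\kb(A):\ko(A)\le K\}\ \le\ \Psi^*(n+5,r+5,K).
\]
The two sides differ by a factor $1+O(1/r)$, uniformly in $n$ and $K$.
\end{theorem}

Keeping only the constraint $m\le r$ gives the simpler estimate
\[
\kb(A)\le K\Big(n-r+\frac{Kr}{K+r-1}\Big).
\]
For $r=n$ this is $nK^2/(K+n-1)$. It is at most $\min\{nK,K^2\}$, and is about half of that when $K=n$. For $r<n$ the bound $K^2$ is false, since $\Psi^*(n,r,1)=n-r+1$.

\subsection{The Best Constant}\label{sec:const}

Let $c(n,r)$ be the supremum of $\kb(A)/\ko(A)$ over all $A$ with the given $n$ and $r$. By Proposition~\ref{prop:reduce}, this is the smallest number that can replace $n+1$ in \eqref{eq:old} for activations of centered rank $r$. Maximizing the bound of Theorem~\ref{thm:worst} over $K$ leaves two competing cases, $K=1$ and $K\to\infty$.

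\begin{theorem}\label{thm:const}
For all $1\le r\le n$, we have $c(n,r)\ge n-r+1$ and $c(n,r)\ge n+2-k-n/k$ for every integer $2\le k<r$. Also,
\begin{equation}\label{eq:upper}
c(n,r)\le\max\Big\{n-r+1,\ \sup_{k\ge2+\sqrt2}\Big(n+2-k-\frac nk+\frac{k}{k^2-3k+1}\Big)\Big\}\le n,
\end{equation}
where $k$ is real. Consequently, uniformly in $r$,
\[
c(n,r)=\max\{n-r+1,\ n-2\sqrt n+2\}+O(n^{-1/2}).
\]
If $n\ge36$, then $c(n,r)\le\max\{n-r+1,\,n-2\sqrt n+3\}$, and
\[
c(n,r)=n-r+1\qquad\text{for } r\le2\sqrt n-2 .
\]
\end{theorem}

The worst case thus changes character near $r=2\sqrt n$. Below that rank it comes from duplicated inputs. Above it, about $\sqrt n$ inputs are nearly dependent and the others are nearly parallel. In the full-rank case the error term can be removed altogether.

\begin{theorem}\label{thm:exact}
For integers $2\le k<n$ and $0<t<1$, let
\[
f_k(t)=\Big(n-k+1+\frac{(k-1)t}{k-2+t}\Big)\Big(1-t^2-\frac{(1-t)^2}{k-1}\Big).
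\]
If $n\ge36$, then $c(n,n)=\max_{k,t}f_k(t)$.
\end{theorem}

When $r=n$, the matrix $Q$ has trace $n$ and order $n$, so $\kb=\kappa(Q)$. Theorem~\ref{thm:exact} therefore says the following. If $X$ has $n\ge36$ linearly independent columns and $D_X$ scales them to unit length, then
\[
\kappa(XD_X)\le\Big(\max_{k,t}f_k(t)\Big)^{1/2}\min_{D_0\text{ diagonal}}\kappa(XD_0),
\]
and no smaller constant is valid. This is the sharp form of van der Sluis's theorem, whose constant is $\sqrt n$.

As an illustration take $n=100$, where \eqref{eq:old} has the factor $101$ and requires $N\ge101$. The best factor is $96$ for $r=5$, lies between $82$ and $82.2$ for $r=59$, and is $82.002\ldots$ for $r=100$. The first two ranks correspond to mini-batches of sizes $6$ and $60$.

\subsection{Relation to Other Normalizations}\label{sec:other}

Since $c(n,r)$ can be of order $n$, one may ask whether the same statistics could be used more effectively. In the worst case they cannot.

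\begin{corollary}\label{cor:minimax}
Let $2\le r\le n$. Suppose a rule selects $P=P(\nu,d)$ as a function of $n$, $r$, $A_{00}$, $\mu$ and $\sigma$. Then $\sup_A\kappa(P^TAP)/\ko(A)\ge c(n,r)$.
\end{corollary}

On individual mini-batches there is room for one simple improvement. The average eigenvalue of $Q$ is $n/r$, so $\kb\ge n/r$ even when $Q$ is a multiple of the identity. Replacing the bias scale $d_0=1$ by $\sqrt{n/r}$ gives the condition number $\kappa(Q)$. This divides $\kb$ by $\max\{1,\lmin(Q)\}$, which can be as large as $n/r$, and it leaves BNP unchanged when $r=n$.

\section{Conclusion}

We have determined the worst case of BNP relative to the best shift and scaling, at every rank. The order of the factor in \eqref{eq:old} cannot be improved, but its value can, and the improved value is exact for $n\ge36$ at small rank and at full rank. For $2\sqrt n-2<r<n$ an additive gap of $O(n^{-1/2})$ remains, and for $n<36$ we have only the bounds of Theorem~\ref{thm:const}. Like \eqref{eq:old}, the results concern one neuron on one mini-batch, with exact statistics.

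\appendix
\section*{Appendix A. Proof of Theorems}

The proofs follow the order of the statements. Each auxiliary lemma appears just before its first use.

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
We may assume $A_{00}=1$. With $D_1=\diag(d_1,\dots,d_n)$ and $P=P(\nu,d)$,
\[
A=X^TX,\qquad X=\begin{bmatrix}1&\mu^T\\0&V\end{bmatrix},\qquad
XP=\begin{bmatrix}d_0&(\mu-\nu)^TD_1\\0&VD_1\end{bmatrix}.
\]
The matrix $XP$ has full row rank. So the nonzero eigenvalues of $P^TAP$ are the eigenvalues of $(XP)(XP)^T$, which has $VD_1^2V^T$ as a principal submatrix. The inequality follows by interlacing. For $\nu=\mu$ we have $(XP)(XP)^T=\diag(d_0^2,VD_1^2V^T)$. Equality then holds whenever $d_0^2$ lies between the extreme eigenvalues of $VD_1^2V^T$, which gives the formula for $\ko$.

For $P=P_A$ this matrix is $\diag(1,Q)$, and $\lmax(Q)\ge n/r\ge1$. This gives the formula for $\kb$. For the last claim take $H=\sqrt N\,ZV$, where $Z\in\R^{N\times r}$ has orthonormal columns orthogonal to $e$.
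\end{proof}

The next lemma bounds from below the total weight of the vectors needed to produce a given eigenvalue. It will be applied once to each end of the spectrum.

\medskip\noindent\textbf{Lemma A1.} \textit{Let $u_1,\dots,u_n\in\R^r$ be nonzero with $\sum_ju_ju_j^T=I$, and let $0\preceq B\preceq I$. Put $\ell_j=\|u_j\|^2$ and $b_j=u_j^TBu_j/\ell_j$. For $\theta>0$, $\theta\ne1$, let $a(b)=\theta+(1-\theta)b$ and $M=a(B)$. Suppose that
\[
R=M^{1/2}\Big(\sum_j\frac{u_ju_j^T}{a(b_j)}\Big)M^{1/2}
\]
has the eigenvalue $1/a(\beta)$, where $0\le\beta<1$. Put $\gamma=\theta(1-\beta)$ and $W(t)=\sum_{b_j<t}\ell_j$. Then $\beta>0$, and}
\begin{enumerate}
\item[(a)] \textit{$W(t)\ge1/\beta$ whenever $t\ge t_0:=2\beta+\beta^2/\gamma$ and $a(t)>0$;}
\item[(b)] \textit{$W(t)\ge1/\beta-1/t$ whenever $0<t\le1$.}
\end{enumerate}

\begin{proof}
Let $\lambda=1/a(\beta)=1/(\beta+\gamma)$. Fix $t>\beta$ with $a(t)>0$, and put $\eta=\lambda(t-\beta)$ and $J=\{j:b_j<t\}$. We first prove
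\begin{equation}\label{eq:key}
\frac{t-\beta}{\beta+\gamma}=\eta\ \le\ \sum_{j\in J}\ell_j\,\frac{b_j(t-b_j)}{b_j+\gamma}.
\end{equation}

There is $x\ne0$ with $\sum_ju_ju_j^Tx/a(b_j)=\lambda M^{-1}x$. Subtract $x/a(t)$ from both sides and divide by $(1-\theta)/a(t)$. Since $\lambda a(t)=1+(1-\theta)\eta$ and $I-M=(1-\theta)(I-B)$, the result is
\[
\sum_j\omega_ju_ju_j^Tx=\varphi(B)^{-1}x,\qquad
\omega_j=\frac{t-b_j}{a(b_j)},\qquad \varphi(b)=\frac{a(b)}{1+\eta-b}.
\]
Here $\varphi(B)$ is positive definite, and $\omega_j>0$ exactly for $j\in J$. Set $q_j=\omega_ju_j^Tx$ for $j\in J$, and $g=\sum_Jq_ju_j$. Then
\[
0<x^T\varphi(B)^{-1}x\le\sum_Jq_j^2/\omega_j=g^Tx\le\big(g^T\varphi(B)g\big)^{1/2}\big(x^T\varphi(B)^{-1}x\big)^{1/2},
\]
and hence
\begin{equation}\label{eq:q}
0<\sum_Jq_j^2/\omega_j\le g^T\varphi(B)g .
\end{equation}
The function $\varphi(b)=\theta-1+\lambda a(t)/(1+\eta-b)$ is convex on $[0,1]$, so it lies below its chord:
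\[
\varphi(B)\preceq\frac{\theta}{1+\eta}I+\frac{\lambda a(t)}{\eta(1+\eta)}B .
\]
Using $1+\eta-t=\lambda(1-\beta)a(t)$, we find for $j\in J$ that
\[
\pi_j:=\frac1{\omega_j}-\frac{\theta}{1+\eta}=\frac{\lambda a(t)\,(b_j+\gamma)}{(1+\eta)(t-b_j)}>0 .
\]
Also $\|g\|^2\le\sum_Jq_j^2$, because $\sum_ju_ju_j^T=I$. So \eqref{eq:q} and the Cauchy--Schwarz inequality give
\[
0<\sum_J\pi_jq_j^2\le\frac{\lambda a(t)}{\eta(1+\eta)}\Big\|\sum_Jq_jB^{1/2}u_j\Big\|^2
\le\frac{\lambda a(t)}{\eta(1+\eta)}\Big(\sum_J\pi_jq_j^2\Big)\Big(\sum_J\frac{\ell_jb_j}{\pi_j}\Big).
\]
Cancelling $\sum_J\pi_jq_j^2$ proves \eqref{eq:key}.

If $\beta=0$, then \eqref{eq:key} and $\sum_j\ell_j=r$ give $t/\gamma\le rt^2/(4\gamma)$, which fails for small $t>0$. Thus $\beta>0$.

For (a), note that $a(t_0)>0$, since $a$ is affine and positive at $0$ and $t$. For $b\ge0$,
\begin{equation}\label{eq:tangent}
\frac{b(t_0-b)}{b+\gamma}=\frac{\beta^2}{\gamma}-\frac{(b-\beta)^2}{b+\gamma}\le\frac{\beta^2}{\gamma}.
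\end{equation}
The left side of \eqref{eq:key} at $t_0$ is $\beta/\gamma$. Hence $W(t)\ge W(t_0)\ge1/\beta$.

For (b), the case $t\le\beta$ is trivial and the case $t\ge t_0$ follows from (a). Let $\beta<t<t_0$. We claim that $b(t-b)/(b+\gamma)\le\beta t/(\beta+\gamma)$ for $0\le b<t$. This is clear for $b\le\beta$, because $b/(b+\gamma)$ is increasing. For $b>\beta$, inequality \eqref{eq:tangent} gives
\[
\frac{b(t-b)}{b+\gamma}\le\frac{\beta^2}{\gamma}-(t_0-t)\frac{\beta}{\beta+\gamma}=\frac{\beta(t-\beta)}{\beta+\gamma}.
\]
The claim and \eqref{eq:key} give $t-\beta\le\beta t\,W(t)$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The admissible pairs $(k,m)$ form a compact set and $\Psi$ is continuous in $K$. So it suffices to prove the first claim for $K>\ko(A)$. By Proposition~\ref{prop:reduce} we may rescale the $v_j$ so that $M_0=\sum_jv_jv_j^T$ satisfies $I\preceq M_0\preceq KI$. Put $u_j=M_0^{-1/2}v_j$ and $\ell_j=\|u_j\|^2$. These leverage scores satisfy $0<\ell_j\le1$ and $\sum_j\ell_j=r$. Define
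\[
R=\sum_j\ell_j\frac{v_jv_j^T}{\|v_j\|^2}.
\]
Then $\operatorname{tr}R=r$ and $R\preceq Q\preceq R+(n-r)I$. In particular $\lmin(R)\le\min\{1,\lmin(Q)\}$, so
\begin{equation}\label{eq:R}
\kb(A)\le\frac{n-r+\lmax(R)}{\lmin(R)}.
\end{equation}
If $R=I$, take $k=m=1$. Otherwise $\lmin(R)<1<\lmax(R)$. Since $1\le\|v_j\|^2/\ell_j\le K$, we have $M_0/K\preceq R\preceq M_0$, so the eigenvalues of $R$ lie in $[1/K,K]$.

Let $B=(M_0-I)/(K-1)$ and $b_j=u_j^TBu_j/\ell_j$. We apply Lemma A1 twice. With $(\theta,B)=(1/K,B)$ the matrix $M$ of the lemma is $M_0/K$. With $(\theta,B)$ replaced by $(K,I-B)$ it is $M_0$. In both cases the matrix $R$ of the lemma is the present one. Use the eigenvalue $\lmax(R)$ in the first application and $\lmin(R)$ in the second. The corresponding values of $\beta$ lie in $[0,1)$, hence in $(0,1)$ by the lemma. Calling them $1/m$ and $1/k$, we have
\[
\lmax(R)=\frac{Km}{K+m-1},\qquad\frac1{\lmin(R)}=K-\frac{K-1}{k}.
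\]
Thus \eqref{eq:R} reads $\kb(A)\le\Psi(k,m)$.

In the first application $a(t)>0$ for all $t>0$, so part (a) gives $m\le r$. This already proves $k+m\le r+s(k)$ if $k\le2+\sqrt2$. Let $k>2+\sqrt2$. In the second application,
\[
t_0=\frac2k+\frac1{Kk(k-1)}\le\frac{2k-1}{k(k-1)}=1-\frac1{s(k)}.
\]
Part (a) for the second application and part (b) for the first now give
\[
\sum_{b_j>1/s(k)}\ell_j\ge k,\qquad\sum_{b_j<1/s(k)}\ell_j\ge m-s(k).
\]
The index sets are disjoint, so $k+m\le r+s(k)$. This proves the first claim. Since $s\le2+\sqrt2$, we get $\lceil k\rceil+\lceil m\rceil\le r+5$. As $\Psi$ is monotone and involves $n$ and $r$ only through $n-r$, it follows that $\kb(A)\le\Psi^*(n+5,r+5,K)$.

For the lower bound, let $k,m$ be positive integers with $k+m=r$. Let $f=e/\sqrt m\in\R^m$ and $g=e/\sqrt k\in\R^k$. Take for $v_1,\dots,v_r$ the columns of
\[
\diag\Big(\big(I+(K-1)ff^T\big)^{1/2},\ \big(KI-(K-1)gg^T\big)^{1/2}\Big),
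\]
and let the other $n-r$ vectors equal $(f,0)$. Letting the weights of these last vectors tend to zero shows that $\ko\le K$. The squared column norms in the two blocks are $1+(K-1)/m$ and $K-(K-1)/k$. So $(f,0)$ and $(0,g)$ are eigenvectors of $Q$ with eigenvalues $n-r+Km/(K+m-1)$ and $1/(K-(K-1)/k)$. Hence $\kb\ge\Psi(k,m)$.

Finally, let $r\ge8$ and let $k+m=r+5$. Subtract $5$ from the larger of $k$ and $m$. This multiplies $\Psi$ by at least $1-5/m$ if $m$ is reduced, and by at least $1-1/(k-5)$ if $k$ is reduced. In either case the factor is $1-O(1/r)$.
\end{proof}

We next construct the examples with $K\to\infty$. For a probability vector $w\in\R^k$ with $2\le k\le n$ and all $w_j<1$, define
\[
\tau(w)=\max\Big\{\sum_{j=1}^k\frac{z_j^2}{1-w_j}:\ \|z\|=1,\ \sum_{j=1}^kz_j\sqrt{w_j}=0\Big\},\qquad
\Phi(w)=\big(n-k+\tau(w)\big)\big(1-\|w\|^2\big).
\]
Note that $\tau(w)\ge1$, and that $\tau$ is unchanged if signs are attached to the numbers $\sqrt{w_j}$. For the uniform vector, $\tau=k/(k-1)$ and
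\begin{equation}\label{eq:flat}
\Phi(e/k)=n+2-k-n/k .
\end{equation}

\noindent\textbf{Lemma A2.} \textit{If $2\le k<r\le n$ and $w\in\R^k$ is a probability vector with positive entries, then $c(n,r)\ge\Phi(w)$.}

\begin{proof}
Let $y_j=\sqrt{w_j}$, let $z\perp y$ attain $\tau(w)$, and let $0<\varepsilon,\zeta<1$. Regard $\R^k$ as a subspace of $\R^r$. Take for $v_1,\dots,v_k$ the columns of $V_\varepsilon=I_k-(1-\sqrt\varepsilon)yy^T$, so that $\|v_j\|^2=1-(1-\varepsilon)w_j$. Take the other $n-k$ vectors of the form $\zeta(z+\zeta f)$. Here $f$ runs through a fixed orthonormal basis of the complement of $\R^k$, each basis vector being used at least once.

The matrix $\sum_jv_jv_j^T$ has the eigenvector $y$ with eigenvalue $\varepsilon$. On $y^\perp$ it is positive definite, independent of $\varepsilon$, and of norm at most $1+2n\zeta^2$. So $\ko\le(1+2n\zeta^2)/\varepsilon$ for small $\varepsilon$. Also,
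\[
\lmax(Q)\ge z^TQz=\sum_{j\le k}\frac{z_j^2}{1-(1-\varepsilon)w_j}+\frac{n-k}{1+\zeta^2}.
\]

Let $C$ be the Gram matrix of the vectors $v_j/\|v_j\|$. In any linear relation among the $v_j$, the coefficients of the copies of each $\zeta(z+\zeta f)$ sum to zero. Since $V_\varepsilon$ is invertible, the first $k$ coefficients then vanish. So the vector $x$ with $x_j=\|v_j\|y_j$ for $j\le k$, and $x_j=0$ otherwise, is orthogonal to $\ker C$. It follows that
\[
\lmin(Q)\le\frac{x^TCx}{\|x\|^2}=\frac{\varepsilon}{1-(1-\varepsilon)\|w\|^2}.
\]
Use $\kb\ge\kappa(Q)$, and let $\varepsilon\to0$ and then $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take $n-r+1$ copies of the first coordinate vector of $\R^r$ and one copy of each of the others. Then $\ko=1$ and $Q=\diag(n-r+1,1,\dots,1)$, so $c(n,r)\ge n-r+1$. The other lower bound is Lemma A2 together with \eqref{eq:flat}.

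For the upper bound, apply Theorem~\ref{thm:worst} with $K=\ko(A)$ and put $\varepsilon=1/K$. Then
\[
\frac{\kb(A)}{\ko(A)}\le(n-r)\Big(1-\frac{1-\varepsilon}{k}\Big)+m\,\frac{1-(1-\varepsilon)/k}{1+(m-1)\varepsilon}.
\]
Fix $k,m$ and view the right side as a function of $\varepsilon\in[0,1]$. The first term is affine and nondecreasing. The second is affine if $m=1$. Otherwise it is a constant plus a multiple of $1/(1+(m-1)\varepsilon)$, hence convex or nondecreasing. So the sum is convex or nondecreasing, and its maximum is at an endpoint. At $\varepsilon=1$ the value is $n-r+1$. At $\varepsilon=0$ it is
\[
(n-r+m)(1-1/k)\le E(k):=\big(n-k+s(k)\big)(1-1/k).
\]
We have $E(k)\le n(1-1/k)$, with equality for $k\le2+\sqrt2$. For $k\ge2+\sqrt2$, the function $E$ equals the expression under the supremum in \eqref{eq:upper}. This proves \eqref{eq:upper}.

Put $x=\sqrt n$, so that $n+2-k-n/k=n-2x+2-(k-x)^2/k$. For $k\le4$ we have $E(k)\le3n/4$. This is at most $n-2x+3$ when $n\ge36$, and at most $n-2x+2$ when $n\ge49$. For $k\ge4$,
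\[
E(k)-(n-2x+2)\le\frac1{k-3}-\frac{(k-x)^2}{k}\le1 .
\]
This proves the statements for $n\ge36$, because $r\le2x-2$ is equivalent to $n-r+1\ge n-2x+3$. The middle expression is nonpositive for $4\le k\le x-\sqrt x$, and is $O(1/x)$ for $k>x-\sqrt x$. This proves the asymptotic upper bound.

For the asymptotic lower bound let $n\ge4$. If $r>\lceil x\rceil$, the choice $k=\lceil x\rceil$ gives $c(n,r)\ge n-2x+2-1/x$. If $r\le\lceil x\rceil$, then $n-r+1\ge n-2x+2$ and nothing more is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We bound $c(n,n)$ by the value of a scalar optimization problem, show that this value is the maximum of $\Phi$, and then maximize $\Phi$.

\medskip\noindent\emph{Step 1: a scalar problem.}
Let $\Omega$ be the compact set of all $y,\xi,a,h\in\R^n$ such that
\[
\|y\|=1,\quad\|\xi\|\le1,\quad y^T\xi=0,\quad0\le h_j\le1,\quad0\le a_j\le1-y_j^2,\quad\xi_j^2=a_jh_j .
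\]
Let $F$ be the maximum over $\Omega$ of $\Lambda Y$, where $\Lambda=\sum_jh_j$ and $Y=\sum_ja_jy_j^2$.

Every $\Phi(w)$ is a value of $\Lambda Y$. To see this, let $z$ attain $\tau(w)$. For $j\le k$ take $y_j=\sqrt{w_j}$, $\xi_j=z_j$, $a_j=1-w_j$ and $h_j=z_j^2/(1-w_j)$, which is at most $1$ because $y$ and $z$ are orthonormal. For $j>k$ take $y_j=\xi_j=a_j=0$ and $h_j=1$. By \eqref{eq:flat} with $k=6$, we get $F\ge5n/6-4\ge\max\{26,13n/18\}$. Since $\Lambda\le n$ and $Y\le1-\sum_jy_j^4$, every maximizer satisfies
\begin{equation}\label{eq:large}
\Lambda\ge26,\qquad Y\ge13/18,\qquad\textstyle\sum_jy_j^4\le5/18,\qquad y_j^2<0.53 .
\end{equation}

We claim that $c(n,n)\le F$. Let $r=n$, and let $C$ be the Gram matrix of the $v_j/\|v_j\|$, so that $\kb=\kappa(C)$. We may assume $\lambda=\lmin(C)<1$, since otherwise $C=I$. Let $p$ be a unit eigenvector for $\lambda$. Given $K>\ko$, choose a diagonal $\Delta$ with $\Delta/K\preceq C\preceq\Delta$, and set
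\[
C_0=\frac{C-\lambda I}{1-\lambda},\qquad\Delta_0=\frac{\Delta-\lambda I}{1-\lambda},\qquad\Lambda_0=\lmax(C_0).
\]
Then $C_0$ has unit diagonal, $0\preceq C_0\preceq\Delta_0$, and $C_0p=0$. Since $\lambda\ge p^T\Delta p/K$,
\[
\frac{\kappa(C)}K\le\frac{\lambda+(1-\lambda)\Lambda_0}{\lambda+(1-\lambda)p^T\Delta_0p}\le\max\Big\{1,\frac{\Lambda_0}{p^T\Delta_0p}\Big\}.
\]
Let $x$ be a unit eigenvector of $C_0$ for $\Lambda_0$. Define $a_j=1/(\Delta_0)_{jj}$ and
\[
y=\frac{\Delta_0^{1/2}p}{\|\Delta_0^{1/2}p\|},\qquad\xi=\sqrt{\Lambda_0}\,\Delta_0^{-1/2}x,\qquad h_j=\Lambda_0x_j^2 .
\]
The matrix $Z=\Delta_0^{-1/2}C_0\Delta_0^{-1/2}$ has diagonal entries $a_j$ and satisfies $Zy=0$ and $\xi\xi^T\preceq Z\preceq I-yy^T$. Also $x\perp p$, and $h_j\le1$ because $\Lambda_0xx^T\preceq C_0$. So $(y,\xi,a,h)\in\Omega$, with $\Lambda Y=\Lambda_0/p^T\Delta_0p$. Letting $K$ decrease to $\ko$ proves the claim.

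\medskip\noindent\emph{Step 2: $F$ is a value of $\Phi$.}
Take a maximizer and write $w_j=y_j^2$. If $\xi_j\ne0$, then $a_j$ may range over $[\xi_j^2,1-w_j]$ with $h_j=\xi_j^2/a_j$. The product $\Lambda Y$ is convex in $a_j$, so we can move $a_j$ to an endpoint. If $\xi_j=0$, we can move $(a_j,h_j)$ to $(0,1)$ or to $(1-w_j,0)$ without decreasing $\Lambda Y$. Hence we may assume that the indices split into a set $J$ and its complement $\bar J$, with
\[
a_j=1-w_j\quad(j\in J),\qquad h_j=1\ \text{ and }\ a_j=\xi_j^2<1-w_j\quad(j\in\bar J).
\]

Let $j\in\bar J$ and $\delta=1-\xi_j^2/(1-w_j)\in(0,1]$. Raising $a_j$ to $1-w_j$ lowers $\Lambda$ by $\delta$ and raises $Y$ by $\delta w_j(1-w_j)$. By maximality, $(\Lambda-\delta)w_j(1-w_j)\le Y$. Let $\bar w=\max_{\bar J}w_j$, with $\bar w=0$ if $\bar J$ is empty. Then $(\Lambda-1)\bar w(1-\bar w)\le Y\le1$. With \eqref{eq:large} this gives
\begin{equation}\label{eq:wbar}
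\bar w<1/20,\qquad\Lambda\bar w\le\frac{Y}{1-\bar w}+\bar w\le Y+2.1\,\bar w .
\end{equation}

Put $\omega=\sum_{\bar J}w_j$, $\rho=\sum_{\bar J}\xi_j^2$ and $\bar Y=\sum_{\bar J}\xi_j^2w_j\le\rho\bar w<1/20$. Since $Y>\bar Y$, we have $\omega<1$. Let $y'=y_J/\sqrt{1-\omega}$ and $w'=w_J/(1-\omega)$. Then
\[
Y=1-\omega-(1-\omega)^2\|w'\|^2+\bar Y .
\]
Therefore $\omega+(1-\omega)^2\|w'\|^2\le5/18+1/20<1/3$. Since $\omega+(1-\omega)^2/3\ge1/3$, both $\omega$ and $\|w'\|^2$ are less than $1/3$. Define $Y'=1-\|w'\|^2$ and $\Lambda'=|\bar J|+\tau(w')$, so that $\Phi(w')=\Lambda'Y'$. We have
\begin{equation}\label{eq:Y}
Y'-Y=\omega-\omega(2-\omega)\|w'\|^2-\bar Y\ge\omega/3-\rho\bar w .
\end{equation}

To compare $\Lambda'$ with $\Lambda$, let $T=\diag(w'_j/(1-w'_j))$. Since $w_j\le w'_j$ on $J$ and $\|\xi_J\|^2\le1-\rho$,
\[
\Lambda\le|\bar J|+1-\rho+\xi_J^TT\xi_J .
\]
Write $\xi_J=\xi'+by'$ with $\xi'\perp y'$. From $y^T\xi=0$ and the Cauchy--Schwarz inequality on $\bar J$, we get $b^2\le\rho\omega/(1-\omega)\le1.5\rho\omega$. By the definition of $\tau$, we have $\xi'^TT\xi'\le(\tau(w')-1)(1-\rho)$. Also $y'^TTy'\le\frac{1/3}{1-1/\sqrt3}<1$. Hence
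\[
\xi_J^TT\xi_J\le\Big(\sqrt{1-\rho}\,\sqrt{\tau(w')-1}+\sqrt\rho\,\sqrt{1.5\,\omega}\Big)^2\le\tau(w')-1+1.5\,\omega,
\]
and so $\Lambda'-\Lambda\ge\rho-1.5\,\omega$. Combine this with \eqref{eq:wbar} and \eqref{eq:Y}, using $Y-\bar w\le Y'\le1$ and $\rho\bar w\le\omega$:
\begin{align*}
\Lambda'Y'-\Lambda Y&=\Lambda(Y'-Y)+Y'(\Lambda'-\Lambda)\\
&\ge\Lambda\omega/3+\rho\,(Y'-\Lambda\bar w)-1.5\,\omega\ \ge\ (26/3-3.1-1.5)\,\omega\ \ge\ 0 .
\end{align*}
Thus $F=\Phi(w')=\max\Phi$, the maximum being taken over all lengths $k$.

\medskip\noindent\emph{Step 3: maximizing $\Phi$.}
Let $w\in\R^k$ be any maximizer of $\Phi$. By \eqref{eq:large}, $\|w\|^2\le5/18$, so $k\ge4$. Also $\tau(w)<1/0.47<3$ and $n-k+\tau(w)\ge26$, so $k<n$. No entry of $w$ is zero, since deleting it would preserve $\tau(w)$ and $\|w\|$ and increase $n-k$. Lemma A2 and Step 1 now give $c(n,n)=F$.

Consider the vectors $w(t)=\big(t,\frac{1-t}{k-1},\dots,\frac{1-t}{k-1}\big)$ for $0<t<1$, and let $y$ be the entrywise square root of $w(t)$. In the definition of $\tau$, take for $z$ the normalized projection of the first coordinate vector onto $y^\perp$. Then $z_1^2=1-t$ and $z_j^2=t/(k-1)$ for $j\ge2$, which gives
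\[
\tau(w(t))\ge1+\frac{(k-1)t}{k-2+t}.
\]
Equality holds for $t\ge1/k$. Indeed, the vectors orthogonal to $y$ and $z$ are then eigenvectors of $\diag(1/(1-w_j))$ for its smallest eigenvalue. So $f_k(t)\le F$ for all $k$ and $t$, and $\Phi(w(t))=f_k(t)$ for $t\ge1/k$. It remains to show that some $f_k(t)$ is at least $F$.

Fix a length $k$ at which $F$ is attained. The maximizers of that length form a compact set. Choose one with $\sum_jw_j^3$ as large as possible, order it so that $w_1\ge\dots\ge w_k$, and write $\tau(w)=1/(1-t)$. The number $\tau(w)$ is the largest eigenvalue of the compression of $\diag(1/(1-w_j))$ to the hyperplane orthogonal to $(\sqrt{w_j})_j$. By interlacing, $w_2\le t\le w_1$.

\emph{Case $w_1>w_2$.} By the secular equation of a compression \citep{golub}, $t$ is the unique zero in $(w_2,w_1)$ of the increasing function
\[
G(t)=\sum_j\frac{w_j(1-w_j)}{w_j-t}=t(1-t)\sum_j\frac1{w_j-t}+k(1-t)-1 .
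\]
Suppose $w_2>w_k$. We use a standard device for symmetric inequalities, and vary $(w_1,w_2,w_k)$ with their sum and their sum of squares fixed. Because the three numbers are distinct, their product can be moved slightly in either direction. Keep $t$ fixed, and let $E_2$ and $E_3$ be the second and third elementary symmetric functions of $w_1-t$, $w_2-t$, $w_k-t$. Then $E_2$ stays constant, $E_3\ne0$ moves with the product, and the three entries contribute $E_2/E_3$ to $\sum_j1/(w_j-t)$.

If $E_2\ne0$, we can make $G(t)$ negative. This increases the zero of $G$, and hence $\Phi$, which is impossible. If $E_2=0$, then $\Phi$ is unchanged while $\sum_jw_j^3$ can be increased, which is also impossible. So $w_2=w_k$ and $F=f_k(w_1)$.

\emph{Case $w_1=w_2=t$.} For $0<u<1/2$ put
\[
g(u)=\Big(n-k+\frac1{1-u}\Big)\Big(1-\frac1k-\frac{2k}{k-2}\Big(u-\frac1k\Big)^2\Big).
\]
Consider the probability vector with two entries equal to $u$ and the rest equal to each other. The second factor of $g(u)$ is one minus its squared norm, and the choice $z=(1,-1,0,\dots,0)/\sqrt2$ shows that its $\tau$ is at least $1/(1-u)$. So $g\le F$. Equalizing $w_3,\dots,w_k$ does not increase $\|w\|$, so $g(t)\ge\Phi(w)=F$. Thus $g(t)=F$ and $g'(t)=0$.

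Let $x=t-1/k\ge0$. The first factor of $g(t)$ is at least $26$ and the second is at most $1$. So $g'(t)=0$ gives $26\cdot4x\le(1-t)^{-2}\le4$, that is, $x\le1/26$. Put $\vartheta=(k-2)/(k-1)\ge2/3$ and $x'=x\sqrt{2/\vartheta}$. The second factors of $f_k(1/k+x')$ and $g(t)$ are equal. The first factor of the former is at least that of the latter if and only if
\[
\frac{k-1+kx'}{(k-1)^2/k+x'}\ge\frac1{(k-1)/k-x},\qquad\text{that is,}\qquad(k-2)x'-(k-1)x\ge kxx'.
\]
This is trivial if $x=0$. Otherwise it is equivalent to $\vartheta-\sqrt{\vartheta/2}\ge kx/(k-1)$. Here the left side is at least $2/3-1/\sqrt3>0.08$, and the right side is at most $4/78<0.06$. Hence $f_k(1/k+x')\ge F$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Restrict to matrices $A=\diag(1,V^TV)$ with $\|v_j\|=1$ for all $j$. They all have $\mu=0$ and $\sigma=e$, so the rule selects one and the same $P(\nu,d)$ for them. The average of $\sum_jd_j^2v_{\pi(j)}v_{\pi(j)}^T$ over all permutations $\pi$ is a positive multiple of $Q$. Since $\lmax$ is convex and $\lmin$ is concave, one of these matrices has condition number at least $\kappa(Q)$. Permuting the $v_j$ does not change $\ko$. By Proposition~\ref{prop:reduce}, the worst-case ratio of the rule is therefore at least $\sup\kappa(Q)/\ko$.

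It remains to see that this supremum is $c(n,r)$. If $\lmin(Q)\le1$, then $\kappa(Q)=\kb$. If $\lmin(Q)>1$, then $\kb=\lmax(Q)\le n-r+1$, because $\operatorname{tr}Q=n$. For $r\ge2$, the ratio $\kappa(Q)/\ko=n-r+1$ is attained by the first example in the proof of Theorem~\ref{thm:const}.
\end{proof}

\end{document}
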